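# Question Selection Beyond the Logarithmic Ratio: A VC-Dimension Guarantee for Interactive Program Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive synthesizer finds the intended program by asking the user questions. *SampleSy* (Ji et al., PLDI 2020) uses sampled programs to imitate a greedy strategy with approximation ratio $O(\log^2 m)$, where $m$ is the number of programs. For arbitrary priors, the best known polynomial-time ratio is $O(\log m)$. We propose *SweepSy*, which always returns the target and whose expected number of questions is within a factor

$$O\big(\min\{\log m,\ D\log(2W)\}\big)$$

of the optimum. Here $W$ is the optimal worst-case number of questions, and $D$ is a given bound on the VC dimension of the sets of questions on which two programs differ. We assume finite domains, unit-cost questions, correct answers, and a target drawn from the prior, which may be arbitrary. *SweepSy* accesses programs through an exact sampler and a decider, which it also calls on hypothetical answers. The expected number of calls is polynomial in $D$, $W$ and the logarithm of the size of the question domain. On explicit tables, we obtain a randomized polynomial-time algorithm for optimal decision trees with the same expected ratio.

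**Keywords:** Interaction, Program Synthesis, Decision Trees, VC Dimension

## 1 Introduction

A few examples rarely determine a program. An interactive synthesizer therefore asks further questions, such as the desired output on a chosen input, until only one behavior remains. Ji et al. [17] formulated the *question selection* problem: given a prior on $m$ programs, minimize the expected number of questions.

Their guarantee has two parts. First, the greedy strategy *minimax branch*, which minimizes the probability of the most likely answer, has approximation ratio $O(\log^2 m)$. Second, with enough samples, their algorithm *SampleSy* is likely to find a question whose minimax cost is within a factor $1+\epsilon$ of the best. Algorithms that read the whole table of programs and answers achieve ratio $O(\log m)$ [13, 14], and achieving $o(\log m)$ in general is NP-hard [5].

However, $\log m$ can be large for a very simple language, because it counts every bit of every constant. Consider the programs

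$$p_{b,x}(y,z)\coloneqq \text{if } y=0 \text{ then } [z\le x] \text{ else }(\text{if } y=b \text{ then } x \text{ else } 0),$$

with constants $b\in\{1,2,3\}$ and $x\in\{1,\dots,n\}$, inputs $y\in\{0,1,2,3\}$ and $z\in\{1,\dots,n\}$, and the uniform prior. Three questions, with $y=1,2,3$, identify any target.

Now suppose that only questions with $y=0$ have been asked, and that at least ten values of $x$ remain. Some question with $y=0$ leaves at most $6/11$ of the programs, whereas a question with $y\ge1$ may leave $2/3$. A rule that stays within a factor $1.1$ of *minimax branch* must therefore choose $y=0$ again, and either answer keeps at least $2/5$ of the programs. Every such rule asks $\Omega(\log m)$ questions, however many samples it uses.

In this paper we bound the ratio by the VC dimension $D$ of the sets of questions on which two programs differ. In the example $D\le5$, and our algorithm asks $O(1)$ questions in expectation for every $n$.

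There are two challenges. First, the questions of an optimal strategy may look unattractive, and we cannot tell which ones they are. Our subroutine *Refresh* therefore reduces the expected uncertainty of *every* question at once, while asking only a few. Second, an optimal strategy is adaptive. New questions of that strategy keep becoming relevant, and the small uncertainties left on old ones accumulate. We show that few nodes of the optimal strategy ever become likely, and we run *Refresh* at a random accuracy so that each such node causes little delay.

The contributions are as follows.

- *Refresh*, a subroutine that bounds the total uncertainty of every fixed question over a long interaction (Theorem 3.4).
- *SweepSy*, a sampling-based algorithm with ratio $O(\min\{\log m, D\log(2W)\})$ for the whole interaction, where $W$ is the optimal worst-case number of questions. Its bound on oracle calls involves neither $m$ nor the number of answers (Theorem 4.3 and Corollary 4.4).
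- A randomized polynomial-time algorithm with the same expected ratio for optimal decision trees with unit costs, arbitrary priors and any number of outcomes (Corollary 4.5).

## 2 Question Selection Problem with a Sampler and a Decider

### 2.1 Question Selection Problem

Let $\mathbb P$ be a finite program domain, $\mathbb Q$ a finite question domain, and $\varphi$ a positive prior on $\mathbb P$. Write $p(q)$ for the answer of program $p$ to question $q$. We use programs only through their answers, so we merge programs that agree on all questions. Let $m=|\mathbb P|\ge2$ and $N=|\mathbb Q|\ge2$.

The target $r$ is drawn from $\varphi$, and the user answers $q$ with $r(q)$. For a list $C$ of question-answer pairs, $\mathbb P|_C$ is the set of consistent programs and $\varphi|_C$ is the prior conditioned on this set. When $C$ is the history so far, we call $\varphi|_C$ the *posterior*.

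**Definition 2.1 (Strategy).** A strategy $\tau$ is a decision tree over $\mathbb Q$ in which distinct programs reach distinct leaves. The depth of the leaf of $p$ is $len(\tau,p)$. We put

$$\mathrm{OPT}=\min_\tau \mathbb E_{r\sim\varphi}\,len(\tau,r),\qquad W=\min_\tau\max_p len(\tau,p).$$

Thus $1\le \mathrm{OPT}\le W\le\min\{m-1,N\}$.

**Definition 2.2 (Oracles).** For any $C$ with $\mathbb P|_C\neq\emptyset$:

- $\mathrm{Sample}(C)$ returns a fresh sample from $\varphi|_C$.
- $\mathrm{Decide}(C)$ returns any two distinct programs of $\mathbb P|_C$, or reports that there is only one.

Neither oracle sees the target. A returned program can be evaluated on any question.

These are the two background components of *SampleSy*. Their implementations in [17] accept any consistent list of examples, so $C$ need not come from the user.

**Definition 2.3 (Uncertainty).** The *difference set* of two programs is $\Delta(p,p')=\{q: p(q)\ne p'(q)\}$, and its members *separate* the pair. The *uncertainty* of $q$ is

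$$g(q)=\Pr[q\in\Delta(p,p')],$$

where $p$ and $p'$ are independent samples from the posterior.

### 2.2 Separation Dimension

**Definition 2.4 (Separation Dimension).** The separation dimension is the VC dimension of the family of all difference sets. In other words, it is the largest size of a set $U\subseteq\mathbb Q$ each of whose subsets has the form $U\cap\Delta(p,p')$.

There are at most $m^2$ difference sets, so the dimension is at most $2\log_2m$. Our algorithm is given $m$ and an integer upper bound $D$ on the dimension, with $1\le D\le2\log_2m$.

For binary answers, the separation dimension is within a constant factor of the usual VC dimension of $\mathbb P$. For a sketch with $k$ numeric holes and $t$ exact arithmetic operations and comparisons, it is $O(kt)$ by the bound of Goldberg and Jerrum [12], whatever the ranges of the holes and inputs.

### 2.3 The Guarantee of *SampleSy*

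Let $d$ be the largest number of distinct answers to one question. Theorem 3.2 of [17] states that, with $s$ independent samples, the minimax cost of the selected question exceeds $1+\epsilon$ times the minimum with probability at most

$$2dN\exp\big(-s\epsilon^2/(2d^2)\big).$$

This statement concerns one round. The ratio $O(\log^2m)$, which is Theorem 2.8 of [17], concerns exact *minimax branch*. We replace the two statements by one bound on the number of questions that a sampling algorithm asks.

## 3 Reducing Every Uncertainty: *Refresh*

### 3.1 Overview

*Refresh* takes an integer $J\ge1$ and works at levels $j=1,\dots,J$. Level $j$ aims at uncertainty $O(2^{-j})$ and uses the parameters

$$n_j=64Dj2^j,\qquad M_j=\lceil 2^j\ln N\rceil,\qquad \pi_j=2\sqrt j\,2^{-j}.$$

Note that $1=\pi_1>\pi_2>\cdots$. There are two components.

- **Sweeper.** It scans a list of questions and asks those that still appear uncertain.
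- **Planner.** It computes a distribution $\sigma_j$ over lists by simulation, without involving the user.

**Algorithm 1** $\mathrm{Refresh}(J)$

```
1: draw ℓ ∈ {1,…,J} with Pr[ℓ ≥ j] = π_j
2: for j = 1,…,ℓ:  σ_j ← Plan(j, σ_1,…,σ_{j−1})
3: draw S_1 ~ σ_1, …, S_ℓ ~ σ_ℓ independently
4: for j = 1,…,ℓ:  Sweep(S_j, j)
```

All lists are fixed (Line 3) before the first question is asked (Line 4). This will allow several levels to share one entropy budget.

### 3.2 Sweeper

$\mathrm{Sweep}(S,j)$ visits the entries $q$ of $S$ in order. For each entry it draws $J2^j$ fresh pairs of programs from the current posterior. If $q$ separates at least $J$ of the pairs, it asks $q$ and adds the answer to the history. Otherwise it skips $q$.

A sweep can be *simulated* on a scratch copy of the history, with a program answering in place of the user.

### 3.3 Planner

Sweeping a random list drawn from a distribution $\nu$ on $\mathbb Q$ makes the $\nu$-average uncertainty small. We need a bound for each individual question. The planner obtains it by increasing the weights of the questions that simulated sweeps leave unresolved.

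**Algorithm 2** $\mathrm{Plan}(j,\sigma_1,\dots,\sigma_{j-1})$ at history $C$

```
1: give every question weight 1
2: for i = 1,…,M_j:
3:     ν_i ← the normalized weights
4:     L_i ← a list of n_j independent draws from ν_i
5:     c ← Sample(C); draw S_1 ~ σ_1, …, S_{j−1} ~ σ_{j−1} independently
6:     starting from C, with c answering, simulate
           Sweep(S_1,1), …, Sweep(S_{j−1},j−1), Sweep(L_i,j)
7:     p ← Sample(the simulated history)
8:     double the weight of every question in Δ_i = Δ(c,p)
9: return the uniform distribution on L_1,…,L_{M_j}
```

### 3.4 Properties of *Refresh*

The statements below hold from any starting history. All proofs are in the appendices, and all constants hidden by $O(\cdot)$ are absolute. We begin with the effect of a sweep on its own list.

**Lemma 3.1.** *For any list $S$ fixed before the sweep, each entry $q$ satisfies $\mathbb E\,g(q)\le2^{-j}$ after $\mathrm{Sweep}(S,j)$.*

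The planner extends this bound to all questions. For a run with $\ell\ge j$, define

$$\rho_j=\max_{q\in\mathbb Q}\ \mathbb E\big[g(q)\text{ after sweep }j\ \big|\ \sigma_1,\dots,\sigma_j\big],\qquad\rho_0=1.$$

**Lemma 3.2.** $\mathbb E\,\rho_j\le10\cdot2^{-j}$.

The next lemma bounds the cost. One level may ask on the order of $D2^j$ questions, but only a few levels between $a$ and $2a$ can do so.

**Lemma 3.3.** *In a run with $\ell=J$, let $X_j$ be the number of questions asked in sweep $j$. For every integer $1\le a\le J$,*

$$\sum_{a\le j<2a,\ j\le J}2^{-j}\,\mathbb E X_j=O(D).$$

The factor $\sqrt j$ in $\pi_j$ balances the cost of high levels against the time spent waiting for them.

**Theorem 3.4.** *In expectation:*

1. *One run of $\mathrm{Refresh}(J)$ asks $O(D\sqrt J)$ questions.*
2. *One run makes $O(DJ^{5/2}4^J\ln N)$ oracle calls.*
3. *$T$ consecutive runs ask at most $6\cdot2^J\ln m+128\,TDJ^{5/2}2^{-J}$ questions.*

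*Moreover, if $g_t$ denotes uncertainty after $t$ consecutive runs, then every question $q$ satisfies*

$$\mathbb E\sum_{t=0}^Tg_t(q)\le20\sqrt J+10\,T2^{-J}.\tag{1}$$

## 4 Main Algorithm: *SweepSy*

### 4.1 Overview

*SweepSy* proceeds in epochs. An epoch guesses that a good strategy needs at most $K$ questions for the target. It concentrates the posterior (Line 3), draws a candidate (Line 4), and tries to confirm it (Lines 5–8).

**Algorithm 3** The controller of *SweepSy*

```
1: for i = 0, 1, 2, …:
2:     K ← 2^i;  J ← i + 18;  T ← ⌈2^(J+1) √J⌉
3:     run Refresh(J) T times
4:     c ← Sample(the current history)
5:     S ← Certify(c, J)
6:     if S ≠ fail:
7:         ask every question in S
8:         if all answers agree with c: return c
```

### 4.2 Certifier

The certifier looks for a list on which no other program agrees with $c$. It is the reweighting algorithm for hitting sets of Clarkson [8] and Brönnimann and Goodrich [4], with the decider as its verifier.

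$\mathrm{Certify}(c,J)$ gives every question weight 1 and repeats the following steps at most $M_J$ times.

1. Draw a list $S$ of $\min\{n_J,\lceil2^J(1+\ln m)\rceil\}$ independent questions in proportion to the weights.
2. Call Decide on the pairs $(q,c(q))$ for $q\in S$. If only one program is consistent, return $S$.
3. Otherwise take a returned program $p\ne c$, and double the weights on $\Delta(c,p)$.

If no list has been returned, it reports failure.

### 4.3 Properties of *SweepSy*

Fix any strategy $\tau$ for comparison, and let $\delta=2^{-7}$. Call a node of $\tau$ *heavy* while the programs that reach it have posterior mass at least $\delta$. In expectation, at most $K/\delta$ nodes of depth less than $K$ ever become heavy during an epoch. Inequality (1) bounds the uncertainty that each of them contributes afterwards. This gives the following lemma.

**Lemma 4.1.** *Condition on everything observed before an epoch, and let $\varepsilon$ be the posterior probability that $len(\tau,r)>K$. The candidate of that epoch satisfies $\Pr[c\ne r]\le\varepsilon+3\delta$.*

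**Lemma 4.2.** *If $len(\tau,c)\le K$, the certifier fails with probability at most $\delta$.*

Together they yield the main theorem.

**Theorem 4.3.** *SweepSy terminates with probability 1 and returns the target. For every strategy $\tau$, writing $k_r=len(\tau,r)$, its expected number of questions is*

$$O\Big(\mathbb E_{r\sim\varphi}\big[k_r\cdot\min\{\log m,\ D\log(2k_r)\}\big]\Big),$$

*and its expected number of oracle calls is $O\big(D\log N\cdot\mathbb E_{r\sim\varphi}[k_r^3\log^3(2k_r)]\big)$.*

**Corollary 4.4.** *In expectation, SweepSy asks*

$$O\big(\min\{\log m,\ D\log(2W)\}\big)\cdot\mathrm{OPT}$$

*questions and makes $O\big(D\cdot\mathrm{OPT}\cdot W^2\log^3(2W)\log N\big)$ oracle calls.*

The ratio is thus $O(\log m)$ on every instance. For bounded $D$, it is $O(\log\log m)$ when $W$ is polylogarithmic in $m$, and constant when $W$ is bounded.

The bound on calls does not contain the factor $d^2$ of Section 2.3. It does depend on $D$ and $W$, so it is not smaller than the sample bound of *SampleSy* on every instance.

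**Corollary 4.5.** *Given the table of answers and the prior, but not $D$, a randomized algorithm constructs a strategy of expected cost $O(\min\{\log m,D\log(2W)\})\cdot\mathrm{OPT}$, where $D$ is the separation dimension. It runs in time polynomial in $m$ and $N$, counting arithmetic operations and random draws at unit cost.*

## 5 Related Work

**Question selection in interactive synthesis.** The problem and the two oracles come from Ji et al. [17]. Barnaby et al. [2] synthesize multiple-choice questions and prove that each solves a per-round selection problem. Chan and Cotterell [6] bound the number of questions for an exact posterior, assuming that each answer carries a minimum amount of information. Our bound compares the whole interaction with the optimal strategy and needs no such assumption.

**Optimal decision trees.** Logarithmic ratios were proved by Kosaraju et al. [18], Dasgupta [9], Guillory and Bilmes [13], and Gupta et al. [14]. Recent work gives simpler algorithms with explicit constants [21, 23]. Li et al. [19] prove that the greedy ratio is

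$$O\big(\log(1/\varphi_{\min})/\log\mathrm{OPT}+\log(\varphi_{\max}/\varphi_{\min})\big).$$

This can be smaller than our ratio for nearly uniform priors with large OPT, and on a table one can keep the cheaper of the two trees. All these bounds grow with $m$ when $D$ and $W$ are fixed. To our knowledge, Corollary 4.5 is the first polynomial-time ratio for arbitrary priors that is linear in the dimension and logarithmic in the depth.

**Hitting sets.** Let the programs be the zero vector and the indicator vectors of a set system, with almost all prior mass on the zero vector. Question selection then becomes the hitting set problem. Theorem 4.3 reduces to the $O(Dk\log(2k))$ bound for optimum $k$ that goes back to Brönnimann and Goodrich [4]. The theorem thus extends that bound to adaptive identification. The certifier itself is not new.

**Active learning.** Filtering a random stream by the disagreement of sampled hypotheses, and charging the questions to information gain, is the method of query by committee [11]. Bounding the entropy of labels through the VC dimension is due to Haussler et al. [15]. Tosh and Dasgupta [22] select questions from sampled pairs, with guarantees for approximate learning in terms of a splitting index.

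**Reweighting and doubling.** The planner uses multiplicative weights to turn an average guarantee into a uniform one, as in spanning trees of low crossing number [7] and in zero-sum games [10]. The recurrence over doubling epochs is standard in latency problems [16]. The steps specific to this paper are the entropy budget shared between levels, the random level schedule, and the charging to nodes that ever become heavy.

## 6 Conclusion

With a sampler and a decider, question selection can be approximated within $O(\min\{\log m,D\log(2W)\})$ for every prior. This improves the $O(\log^2m)$ guarantee behind *SampleSy* on all instances, and the general $O(\log m)$ guarantee whenever $D\log(2W)=o(\log m)$. The result is theoretical: the constants are large, and we have not implemented the algorithm. We do not prove that the factor $\log(2W)$ is necessary.

## Appendices

### A Tools

The *view* is everything the algorithm has drawn or observed so far.

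**Fact A.1.** *Given the view, $r$ is distributed as the posterior. The posterior mass of any fixed set of programs is a martingale. For each $q$, the uncertainty $g(q)$ is a supermartingale, and so is the probability that two posterior samples differ.*

*Proof.* Coin flips and oracle replies depend on $r$ only through the earlier view, and an answer conditions on the value of $r(q)$. This proves the first claim by induction, and the second follows from it. Both remaining quantities have the form $1-\sum_B\mu(B)^2$, where $\mu$ is the posterior and $B$ ranges over a fixed partition of $\mathbb P$. This expression is concave in $\mu$. ∎

The same fact holds inside a simulation, with $c$ as the target and $c$ left out of the view.

We use two published results about a family $\mathcal F$ of VC dimension at most $D$. By Sauer's lemma [20], $\mathcal F$ has at most $(en/D)^D$ traces on a set of at most $n$ points, for $n\ge D$. By the relative deviation inequality of Vapnik and Chervonenkis [1], the empirical measure $\hat\nu$ of $n\ge D$ independent draws from $\nu$ satisfies

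$$\Pr\Big[\exists F\in\mathcal F:\ \nu(F)-\hat\nu(F)>t\sqrt{\nu(F)}\Big]\le4(2en/D)^De^{-nt^2/4}.$$

**Fact A.2.** *For $n_j$ independent draws from any distribution $\nu$ on $\mathbb Q$,*

$$\mathbb E\max_{p,p'}\big(\nu(\Delta(p,p'))-2\hat\nu(\Delta(p,p'))\big)\le2^{-j}.$$

*The maximum is nonnegative, since $\Delta(p,p)=\emptyset$.*

*Proof.* We have $t\sqrt{\nu(F)}\le\nu(F)/2+t^2/2$. So the maximum exceeds $z>0$ with probability at most $Be^{-n_jz/4}$, where $B=4(128ej2^j)^D$. Integrating the minimum of this bound and 1 gives expectation at most $4(1+\ln B)/n_j$. Finally, $1+\ln B\le16Dj$. ∎

### B Proofs for Section 3

**Proof of Lemma 3.1.** Let $g$ be the uncertainty of $q$ when it is visited, and let $b=J2^j$. If $q$ is asked, its uncertainty becomes 0 and stays 0. If it is skipped, its expected final uncertainty is at most $g$, by Fact A.1. The expected final uncertainty is therefore at most

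$$g\Pr[\mathrm{Bin}(b,g)<J]=\sum_{i<J}\frac{i+1}{b+1}\Pr[\mathrm{Bin}(b+1,g)=i+1]\le\frac J{b+1}\le2^{-j}.\qquad∎$$

**Proof of Lemma 3.2.** The case $j=0$ is trivial. Let $j\ge1$, fix $\sigma_1,\dots,\sigma_{j-1}$, and consider iteration $i$ of the planner.

Given the simulated view, $c$ and $p$ are independent samples from the simulated posterior. By Lemma 3.1, the expected fraction of the entries of $L_i$ that lie in $\Delta_i$ is at most $2^{-j}$. Fact A.2 covers all difference sets simultaneously, so

$$\mathbb E\,\nu_i(\Delta_i)\le3\cdot2^{-j}.\tag2$$

Let $x(q)$ count the iterations with $q\in\Delta_i$. The final weight of $q$ is $2^{x(q)}$, and the final total weight is $N\prod_i(1+\nu_i(\Delta_i))$. Hence, for all $q$,

$$x(q)\ln2\le\ln N+\sum_i\nu_i(\Delta_i).\tag3$$

Let $f_i(q)$ be the probability that $q\in\Delta_i$, given $L_i$ and the earlier iterations. Planning does not change the posterior of $r$, so the simulation has the same law as the real sweeps with $S_j=L_i$. Thus $f_i(q)$ is the expected uncertainty of $q$ after those real sweeps, and

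$$\rho_j=\frac1{M_j}\max_q\sum_if_i(q).$$

Put $G_q=2^{-x(q)}\exp\big(\frac12\sum_if_i(q)\big)$. Iteration $i$ contributes a factor whose conditional mean is $(1-f_i(q)/2)e^{f_i(q)/2}\le1$. So $\mathbb E\,G_q\le1$, and Jensen's inequality gives $\mathbb E\ln\sum_qG_q\le\ln N$. By (3),

$$\frac12\max_q\sum_if_i(q)\le\ln\sum_qG_q+\ln N+\sum_i\nu_i(\Delta_i).$$

Taking expectations and using (2), we obtain

$$\mathbb E\rho_j\le\frac{4\ln N}{M_j}+6\cdot2^{-j}\le10\cdot2^{-j}.\qquad∎$$

**Proof of Lemma 3.3.** Throughout the proof, $j$ ranges over $a\le j<2a$ with $j\le J$.

For the analysis only, draw a reference program $c$ from the posterior just before sweep $a$, and add it to the view. Fact A.1 still holds. When an entry $q$ of $S_j$ is visited, let

$$\alpha=\Pr[q\in\Delta(r,c)\mid\text{view}].$$

If two programs differ on $q$, one of them differs from $c$ on $q$. Hence $g(q)\le2\alpha$. We divide the asked entries into three types, according to the values at the time of the visit.

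*Type 1: $g(q)\le2^{-j}/6$.* Such an entry is asked with probability at most

$$\binom{J2^j}{J}g(q)^J\le(e/6)^J\le2^{-J}.\tag4$$

These entries contribute at most $\sum_j2^{-j}n_j2^{-J}\le64DJ^22^{-J}=O(D)$ to the sum in the lemma.

*Type 2: not of type 1, and $\alpha>1/2$.* By Markov's inequality, an entry $q$ has $\alpha>1/2$ with probability at most $2\Pr[q\in\Delta(r,c)]$. Given $\sigma_1,\dots,\sigma_J$, the list $S_j$ is independent of the pair $(r,c)$, because sweeps $1,\dots,a-1$ do not use it. Lemma 3.2 therefore gives

$$\Pr[q\in\Delta(r,c)]\le\mathbb E\rho_{a-1}\le20\cdot2^{-a}.$$

These entries contribute at most $\sum_j2^{-j}n_j\cdot40\cdot2^{-a}=O(Da^22^{-a})=O(D)$.

*Type 3: all others.* These entries satisfy $2^{-j}/12<\alpha\le1/2$.

Let $U$ be the set of questions in the lists under consideration, so that $|U|\le128Da4^a$. Let $\Phi$ be the Shannon entropy, in nats, of

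$$Y=U\cap\Delta(r,c)$$

under the current posterior of $r$. Both $U$ and $c$ are fixed before sweep $a$. At that time, Sauer's lemma gives

$$\Phi\le D\ln(128ea4^a)\le8Da.$$

Skipping an entry leaves $\Phi$ unchanged. Asking $q\in U$ decreases $\Phi$, in expectation, by the mutual information between $Y$ and $r(q)$. The bit $[q\in Y]$ is a function of each of these two variables. The expected decrease is therefore at least its binary entropy $H(\alpha)\ge0$. For an entry of type 3,

$$H(\alpha)\ge H(2^{-j}/12)\ge\frac{2^{-j}}{12}\,j\ln2\ge\frac{a2^{-j}}{18}.$$

Since $\Phi$ stays nonnegative, entries of type 3 contribute at most $(18/a)\cdot8Da=144D$. ∎

**Proof of Theorem 3.4.** The joint law of the plans and sweeps at levels $1,\dots,j$ is the same for every value $\ell\ge j$.

*Part 1.* The expected number of questions is $\sum_j\pi_j\mathbb EX_j$. Group the levels into ranges $[a,2a)$, where $a\le J$ is a power of two. By Lemma 3.3, the sum is at most

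$$\sum_a2\sqrt{2a}\cdot O(D)=O(D\sqrt J).$$

*Part 2.* A sweep at level $j$ makes $2J2^jn_j$ calls. So sweeps $1,\dots,j$ make $O(DJj4^j)$ calls in total, and planning level $j$ makes $O(DJj8^j\ln N)$ calls. Multiplying by $\pi_j$ and summing over $j\le J$ gives the claim.

*Part 3.* By (4), the expected number of type 1 questions in one run is at most

$$\sum_j\pi_jn_j2^{-J}\le128DJ^{5/2}2^{-J}.$$

Every other asked question has $g(q)>2^{-J}/6$. The entropy of its answer is at least $g(q)$, because $-\ln x\ge1-x$. Asking it therefore reduces the entropy of the posterior by at least $2^{-J}/6$ in expectation. That entropy starts at no more than $\ln m$, is nonnegative, and never increases in expectation. So the expected number of these questions is at most $6\cdot2^J\ln m$.

*Inequality (1).* Condition on the levels $\ell_1,\dots,\ell_T$ of the runs, which may be drawn in advance. For $t\ge1$, let $j(t)=\max_{s\le t}\ell_s$. Apply Lemma 3.2 to a run attaining this maximum, and Fact A.1 to the later runs. This gives

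$$\mathbb E[g_t(q)\mid\ell_1,\dots,\ell_T]\le10\cdot2^{-j(t)}.$$

For $j<J$, the expected number of times $t\ge1$ with $j(t)=j$ is at most

$$\sum_{t\ge1}(1-\pi_{j+1})^t\le\frac1{\pi_{j+1}}=\frac{2^j}{\sqrt{j+1}}.$$

At most $T$ times have $j(t)=J$. Including $g_0(q)\le1$, the expected sum is at most

$$1+10\sum_{j=1}^{J-1}\frac1{\sqrt{j+1}}+10\,T2^{-J}\le20\sqrt J+10\,T2^{-J}.\qquad∎$$

### C Proofs for Section 4

**Proof of Lemma 4.1.** Let $\mu_t$ be the posterior after $t$ runs of *Refresh* in this epoch. Let $Z_t$ be the probability that two independent samples from $\mu_t$ differ. Then $\Pr[c\ne r]=\mathbb EZ_T$.

Identify each node of $\tau$ with the set of programs that reach it. Let $V$ be the set of internal nodes of depth less than $K$, and let $q_u$ be the question at $u\in V$. Let $B=\{p:len(\tau,p)>K\}$. We claim that

$$Z_t\le\mu_t(B)+\delta+\sum_{u\in V:\ \mu_t(u)\ge\delta}g_t(q_u).\tag5$$

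To see this, draw $p,p'$ from $\mu_t$, and suppose that $p\ne p'$ and $p\notin B$. Their paths in $\tau$ part at some node $u\in V$.

- If $\mu_t(u)\ge\delta$, the pair is separated by one of the questions in the sum.
- Otherwise $p'$ lies in the first node of mass less than $\delta$ on the path of $p$. For each fixed $p$, this has probability less than $\delta$.

A union bound proves (5).

Let $t_u$ be the first $t\ge0$ with $\mu_t(u)\ge\delta$. Since $\mu_t(u)$ is a nonnegative martingale, Doob's maximal inequality gives $\Pr[t_u\le T]\le\mu_0(u)/\delta$. Nodes of equal depth are disjoint, so

$$\sum_{u\in V}\Pr[t_u\le T]\le K/\delta.\tag6$$

The time $t_u$ is a stopping time, and later runs use fresh randomness. We may therefore apply (1) to the fixed question $q_u$, conditionally on the view at time $t_u$. Now sum (5) over $t=1,\dots,T$. Using $\mathbb E\mu_t(B)=\varepsilon$ and (6), we get

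$$\sum_{t=1}^T\mathbb EZ_t\le T(\varepsilon+\delta)+\frac K\delta\big(20\sqrt J+10\,T2^{-J}\big).$$

By Fact A.1, $\mathbb EZ_t$ is nonincreasing. Since $T\ge2^{J+1}\sqrt J$ and $2^J=2^{18}K$,

$$\mathbb EZ_T\le\varepsilon+\delta+\frac{20K}{\delta2^J}=\varepsilon+\delta+20\cdot2^{-11}\le\varepsilon+3\delta.\qquad∎$$

**Proof of Lemma 4.2.** Let $y_i$ be the normalized weight of the set doubled in iteration $i$, measured before the doubling. Put $y_i=0$ if no such set exists. The doubled set contains no entry of the list just drawn.

If the list has length $n_J$, Fact A.2 gives $\mathbb Ey_i\le2^{-J}$. Otherwise its length is $n\ge2^J(1+\ln m)$. A union bound over $p$ then gives $\Pr[y_i>z]\le me^{-nz}$, so again $\mathbb Ey_i\le(1+\ln m)/n\le2^{-J}$.

Every set $\Delta(c,p)$ with $p\ne c$ contains one of the at most $K$ questions on the path of $c$ in $\tau$. If the certifier fails, one of these questions has been doubled at least $M_J/K$ times. Comparing its weight with the total weight gives

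$$\frac{M_J\ln2}K\le\ln N+\sum_iy_i.$$

The right side is nonnegative and has expectation at most $2M_J2^{-J}$. By Markov's inequality, failure has probability at most $2K2^{-J}/\ln2<\delta$. ∎

**Proof of Theorem 4.3.** A candidate is returned only if it is the unique program consistent with the user's answers on $S$. It is then the target.

Let $u_i$ be the probability that epoch $i$ starts, and let $\varepsilon_i=\Pr[k_r>2^i]$. An epoch can end without returning only in three cases:

- $c\ne r$;
- $len(\tau,c)>K$;
- the certifier fails although $len(\tau,c)\le K$.

Given the view at the start of the epoch, $c$ has the same law as $r$. By Lemmas 4.1 and 4.2, the three cases have total conditional probability at most $2\varepsilon+4\delta$. Averaging over the views at which epoch $i$ starts, we obtain

$$u_{i+1}\le u_i/32+2\varepsilon_i.\tag7$$

Let $(b_i)$ be any positive sequence with $2\le b_{i+1}/b_i\le16$. For every $n$, (7) implies

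$$\sum_{i\le n}b_iu_i\le b_0+\frac12\sum_{i\le n}b_iu_i+32\sum_ib_i\varepsilon_i.$$

Since $k_r\ge1$, it follows that

$$\sum_ib_iu_i\le2b_0+64\,\mathbb E\sum_{i:\,2^i<k_r}b_i\le130\,\mathbb E\,b_{\lfloor\log_2k_r\rfloor}.\tag8$$

In particular $u_i\to0$, so the algorithm terminates with probability 1.

Now condition on the view at the start of epoch $i$. By part 1 of Theorem 3.4, Line 3 asks $O(TD\sqrt J)=O(2^JDJ)$ questions in expectation. By part 3 and $D\le2\log_2m$, the same expectation is also $O(2^J\ln m+DJ^3)=O(2^J\ln m)$. The list in Line 7 obeys both bounds. So the epoch asks $O(b_i)$ questions in expectation, where

$$b_i=2^i\min\{\ln m,\ D(i+18)\}.$$

By part 2, and because the certifier makes at most $M_J$ calls, the epoch makes $O(b_i')$ calls in expectation, where

$$b_i'=8^i(i+18)^3D\ln N.$$

Both sequences have consecutive ratios in $[2,16]$. Applying (8) to each proves the two bounds. ∎

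**Proof of Corollary 4.4.** Let $\tau^*$ attain OPT. Define $\tau$ by following $\tau^*$ for at most $W$ questions and then, if the target is not yet identified, running a strategy of depth $W$. Then

$$len(\tau,r)\le2\min\{len(\tau^*,r),\,W\}.$$

Apply Theorem 4.3 to $\tau$. ∎

**Proof of Corollary 4.5.** On a table, each oracle call, question draw and weight update takes polynomially many operations. The expected number of these actions in epoch $i$ is $O(b_i')$. Apply (8) with the strategy from the previous proof, and use $W<m$. If $D$ is the separation dimension, the expected number of operations is then at most a fixed polynomial $R(m,N)$.

Abort the algorithm after $mR$ operations, and finish with at most $m-1$ questions, each separating two remaining programs. By Markov's inequality, an abort has probability at most $1/m$. It therefore adds at most $1\le\mathrm{OPT}$ to the expected cost.

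Now fix all random choices, including those of the sampler. The algorithm becomes a deterministic strategy, and running it on all $m$ targets produces its tree in polynomial time. The tree is a valid strategy for any supplied value of $D$. Build it for each integer $1\le D\le2\log_2m$, and return the cheapest. ∎

## References

[1] M. Anthony and J. Shawe-Taylor. 1993. A result of Vapnik with applications. *Discrete Applied Mathematics* 47.

[2] C. Barnaby, D. Ding, O. Bastani, and I. Dillig. 2026. Choose, Don't Label: Multiple-Choice Query Synthesis for Program Disambiguation. arXiv:2604.08792.

[3] S. Boucheron, O. Bousquet, and G. Lugosi. 2005. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9. (Section 5 also proves the inequality quoted from [1].)

[4] H. Brönnimann and M. T. Goodrich. 1995. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry* 14.

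[5] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. Mohania. 2007. Decision trees for entity identification: Approximation algorithms and hardness results. In *PODS*.

[6] R. S. M. Chan and R. Cotterell. 2026. Interactive Program Induction with Language Model Priors. arXiv:2611.18485.

[7] B. Chazelle and E. Welzl. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry* 4.

[8] K. L. Clarkson. 1993. Algorithms for polytope covering and approximation. In *WADS*.

[9] S. Dasgupta. 2004. Analysis of a greedy active learning strategy. In *NIPS*.

[10] Y. Freund and R. E. Schapire. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29.

[11] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. 1997. Selective sampling using the query by committee algorithm. *Machine Learning* 28.

[12] P. W. Goldberg and M. R. Jerrum. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

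[13] A. Guillory and J. Bilmes. 2009. Average-case active learning with costs. In *ALT*.

[14] A. Gupta, V. Nagarajan, and R. Ravi. 2017. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research* 42.

[15] D. Haussler, M. Kearns, and R. E. Schapire. 1994. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14.

[16] S. Im, V. Nagarajan, and R. van der Zwaan. 2016. Minimum latency submodular cover. *ACM Transactions on Algorithms* 13.

[17] R. Ji, J. Liang, Y. Xiong, L. Zhang, and Z. Hu. 2020. Question Selection for Interactive Program Synthesis. In *PLDI*, 1143–1158.

[18] S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. 1999. On an optimal split tree problem. In *WADS*.

[19] R. Li, P. Liang, and S. Mussmann. 2020. A Tight Analysis of Greedy Yields Subexponential Time Approximation for Uniform Decision Tree. In *SODA*. arXiv:1906.11385.

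[20] N. Sauer. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13.

[21] M. Szyfelbein. 2026. Simpler Logarithmic Approximation Algorithms for the Optimal Decision Tree and Adaptive Set Cover. arXiv:2604.12036.

[22] C. Tosh and S. Dasgupta. 2017. Diameter-Based Active Learning. In *ICML*. arXiv:1702.08553.

[23] Z. Zhuo and V. Nagarajan. 2025. A Simple Approximation Algorithm for Optimal Decision Tree. arXiv:2505.15641.
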